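\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\R}{\mathbf{R}}
\newcommand{\h}{\overline h}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\he}{h_{\eps}}
\newcommand{\ke}{k_{\eps}}
\newcommand{\ue}{u_{\eps}}
\newcommand{\ve}{v_{\eps}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\slk}{sl}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A cube-root law for the penalization of capacity constrained transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replacing the marginal constraints in capacity constrained transport by a quadratic penalty of strength $1/\eps$ lowers the optimal cost by $(\Lambda+o(1))\eps^{1/3}$. This is proved for continuous costs, positive continuous capacities and all feasible marginals. The constant $\Lambda\ge0$, the blow-up of the penalized potentials and the displacement of the saturated set are determined by one singular ordinary differential equation. For $L^p$ costs and arbitrary bounded capacities, the optimal uniform exponent is $(p-1)/(3p+1)$.
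\end{abstract}

\section{Introduction}

Let $f$ and $g$ be probability densities on compact sets $X\subset\R^m$ and $Y\subset\R^n$, let $c(x,y)$ be a transportation cost, and let $0\le\h\in L^\infty(X\times Y)$ be a capacity. We write $\la h\ra_x=\int h\,dy$ and $\la h\ra_y=\int h\,dx$, and denote by $\Gamma$ the set of densities $0\le h\le\h$ with marginals $f$ and $g$. The {\em capacity constrained} transport problem asks for a minimizer $h_0$ of $I_c(h)=\iint ch$ in $\Gamma$. By results of Kellerer \cite{Kellerer} and Levin \cite{Levin}, $\Gamma$ is nonempty exactly when
\begin{equation}\label{kel}
1+\h(A\times B)-f(A)-g(B)\;\ge\;0\quad\mbox{for all Borel }A\subset X,\ B\subset Y,
\end{equation}
and this will be our standing assumption.

\medskip

Korman, McCann and Seis \cite{KMS} proved the duality theorem for this problem by minimizing
\[
I_c^\eps(h)=I_c(h)+\frac1{2\eps}\|\la h\ra_x-f\|_2^2+\frac1{2\eps}\|\la h\ra_y-g\|_2^2
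\]
over $0\le h\le\h$. A minimizer $\he$, which may be taken of the form $\h1_{W_\eps}$, yields the potentials
\[
\ue=\frac1\eps\left(\la\he\ra_x-f\right),\qquad \ve=\frac1\eps\left(\la\he\ra_y-g\right).
\]
They showed by compactness that the {\em penalization error}
\[
E(\eps):=I_c(h_0)-I_c^\eps(\he)\;\ge\;0
\]
tends to zero, as does $\eps(\|\ue\|_2^2+\|\ve\|_2^2)$. We ask how large the error can be, and what becomes of the potentials.

\medskip

If the dual problem has a square-integrable solution, then $E(\eps)=O(\eps)$ by \cite[Lemma 1]{KMS}. Integrable dual solutions are constructed in \cite{KMSb} for continuous positive $f$, $g$ and $\h$, provided the problem stays feasible when $\h$ is divided by some number greater than one. The penalization method needs no such margin. We shall see that without it the potentials can diverge at the rate $\eps^{-1/3}$, but for bounded costs no faster, and that they do so along a profile which can be computed.

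\medskip

To describe this profile we need some notation. Let $Z=X\sqcup Y$ be the disjoint union, and put $L=|X|+|Y|$ and $H=\|\h\|_\infty$. Sets are identified up to null sets. The {\em slack} $\slk(S)$ of $S\subset Z$ is the left side of \eqref{kel} for $A=X\cap S$ and $B=Y\setminus S$, and $S$ is {\em tight} if $\slk(S)=0$. Choose a maximal chain of tight sets and extend it to a maximal chain of measurable sets. The latter contains exactly one set $S_t$ of each volume $t\in[0,L]$, and $S_t=\{\theta<t\}$ for a measure preserving Borel map $\theta:Z\to[0,L]$, which we call the {\em height}. The set
\[
K:=\{t\in[0,L]:\ S_t\mbox{ is tight}\}
\]
is closed and contains $0$ and $L$. We disintegrate Lebesgue measure along the height,
\[
dx=\int_0^L\mu_t\,dt,\qquad dy=\int_0^L\nu_t\,dt,\qquad \mu_t(X)+\nu_t(Y)=1,
\]
where $\mu_t$ and $\nu_t$ are concentrated on $\{\theta=t\}$, and we set $\gamma_t=\h\,\mu_t\otimes\nu_t$.

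Suppose now that $c$ and $\h>0$ are continuous on $X\times Y$. Let
\[
r_t(x,y)=c(x,y)+\varphi_t(x)+\psi_t(y)
\]
have the least $L^2(\gamma_t)$ norm among all functions of this form. A continuous version of $r_t$ is fixed in Lemma \ref{Lls}. We define
\[
\kappa(t):=1_K(t)\,\|r_t\|_{L^2(\gamma_t)}.
\]
Thus $\kappa(t)$ measures how far the cost is from a sum of a function of $x$ and a function of $y$ on a tight level. Finally, let $M$ be the unique maximizer in $H_0^1(0,L)$ of
\[
\mathcal E(N):=\int_0^L\Big(\kappa\sqrt{2N_+}-\frac12(N')^2\Big)dt,\qquad\mbox{and let}\quad\Lambda:=\mathcal E(M).
\]
If $\kappa=0$ a.e., then $M=0$ and $\Lambda=0$. Otherwise $\Lambda>0$, and $M$ is positive in $(0,L)$ and solves the singular Emden--Fowler equation
\begin{equation}\label{ode}
-M''=\frac{\kappa}{\sqrt{2M}},\qquad M(0)=M(L)=0,
\end{equation}
see Lemma \ref{Llim}. We can now state the main theorem.

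\begin{theorem}[Cube-root law]\label{T1}
Let $c$ and $\h>0$ be continuous on $X\times Y$, and let $f,g$ be any probability densities with $\Gamma\ne\emptyset$. Then, as $\eps\downarrow0$:
\begin{itemize}
\item[(i)] $\eps^{-1/3}E(\eps)\to\Lambda$;
\item[(ii)] $\eps^{1/3}\ue\to-M'\circ\theta$ in $L^2(X)$ and $\eps^{1/3}\ve\to M'\circ\theta$ in $L^2(Y)$;
\item[(iii)] with $\rho_t:=-\sqrt{2M(t)}\,r_t/\kappa(t)$, we have for every $a>0$
\[
\iint_{\{\kappa(\theta(y))\ge a\}}\Big|\he-\h\,1_{\{\theta(x)-\theta(y)<\eps^{1/3}\rho_{\theta(y)}(x,y)\}}\Big|\,dxdy=o(\eps^{1/3}).
\]
\end{itemize}
\end{theorem}

No regularity of the marginals is assumed. The height is merely measurable, and $K$ may be a Cantor set of positive measure. By (ii), $-M'$ is the increasing rearrangement of the limit of $\eps^{1/3}(\ue,-\ve)$, so that $M$ and $\kappa$ do not depend on the chosen chain.

The theorem also shows how to cancel the leading error without knowing $\Lambda$. According to the proof of \cite[Proposition 2]{KMS}, the value of the unpenalized dual functional at the penalized potentials is $J_\eps=I_c(\he)+\eps\|\ue\|_2^2+\eps\|\ve\|_2^2$. Since $\Lambda=\frac32\int(M')^2$, parts (i) and (ii) give
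\[
I_c(h_0)-I_c(\he)=\Big(\frac43\Lambda+o(1)\Big)\eps^{1/3},\qquad I_c(h_0)-J_\eps=\Big(\frac23\Lambda+o(1)\Big)\eps^{1/3}.
\]
Hence $2J_\eps-I_c(\he)=I_c(h_0)+o(\eps^{1/3})$ for all feasible marginals.

\medskip

Our second theorem requires neither continuity nor positivity.

\begin{theorem}[Uniform rate]\label{T2}
Let $0\le\h\in L^\infty(X\times Y)$, $\Gamma\ne\emptyset$, and $c\in L^p(X\times Y)$ with $1<p\le\infty$. Then for all $\eps>0$,
\[
E(\eps)+\frac\eps2\left(\|\ue\|_2^2+\|\ve\|_2^2\right)\;\le\;C\eps^{\frac{p-1}{3p+1}},
\]
where $C$ depends only on $p$, $\|c\|_p$, $H$ and $L$. The exponent, which is $1/3$ for $p=\infty$, cannot be increased for any $p$.
\end{theorem}

When $\kappa$ vanishes, Theorem \ref{T1} gives only $E(\eps)=o(\eps^{1/3})$. We show in Section \ref{S2} that every exponent in $(1/3,1)$ occurs in that case.

\medskip

We know of no earlier rate for this penalization in the absence of dual solutions, but several ingredients have precedents. Theorem \ref{T2} rests on a square-root substitute for Hoffman's error bound \cite{Hoffman}. That estimate is a continuum version of the fact that an acyclic flow of value $v$ in a simple unit capacity graph on $n$ vertices uses $O(n\sqrt v)$ edges, see Galil and Yu \cite{GY} and Karger and Levine \cite{KL}. Related stability estimates are known in discrete tomography \cite{AB,vD}. Our chain of tight sets is an analog of the Dulmage--Mendelsohn decomposition \cite{DM}, and block decompositions of this type describe the limits of Sinkhorn's algorithm for degenerate finite problems \cite{BV,HHS}. Exact asymptotics are known when the density of the plan is penalized and the marginals are kept fixed, see Cardoso-Perell\'o, Gonz\'alez-Sanz and Nutz \cite{CGN} and the references there. Like those authors, we first construct a local profile and then correct its marginals. In our problem, however, the constant is not the integral of a local quantity, because \eqref{ode} couples the different heights.

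\medskip

Section \ref{S2} explains the mechanism on a model problem and establishes the optimality of the exponents. The estimate in Theorem \ref{T2} is proved in Section \ref{S3}, and Theorem \ref{T1} in Section \ref{S4}.

\section{A model problem}\label{S2}

We regard a bounded function $k$ on $X\times Y$ as a {\em flow} on $Z$, running from $x$ to $y$ where $k>0$ and from $y$ to $x$ where $k<0$. Its divergence and degree are the functions on $Z$ given by
\[
\dv k=\begin{cases}\la k\ra_x&\mbox{on }X,\\-\la k\ra_y&\mbox{on }Y,\end{cases}
\qquad
\deg k=\begin{cases}\la|k|\ra_x&\mbox{on }X,\\ \la|k|\ra_y&\mbox{on }Y.\end{cases}
\]
For a function $P$ on $Z$ we put $DP(x,y)=P(x)-P(y)$. Then $\iint k\,DP=\int_ZP\dv k$, and in particular $\int_Z\dv k=0$. In this notation,
\begin{equation}\label{Eflow}
E(\eps)=\max\Big\{-\iint ck-\frac1{2\eps}\|\dv k\|_2^2:\ 0\le h_0+k\le\h\Big\}.
\end{equation}

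\medskip

Consider $X=Y=[0,1]^d$, $\h=2$, $f=2(1-x_1)$ and $g=2y_1$. Then $h_0=2\cdot1_{\{x_1<y_1\}}$ belongs to $\Gamma$. Every $k$ with $0\le h_0+k\le\h$ has the sign of $x_1-y_1$, and therefore
\begin{equation}\label{model}
\iint|k|\,|x_1-y_1|=\int_Zz_1\dv k\;\le\;\|\dv k\|_2.
\end{equation}
In particular $\Gamma=\{h_0\}$. We may take $\theta(z)=2z_1$, so that $K=[0,2]$.

The following heuristic, which is not used in the proofs, explains the functional $\mathcal E$. Move the interface $\{D\theta=0\}$ to $\{D\theta=\ell\rho\}$, with $\ell$ small. The marginals change at order $\ell$ unless $\rho$ is orthogonal in $L^2(\gamma_t)$ to all functions of $x$ alone and of $y$ alone. Even then, the perturbation carries a flux $\ell^2N(t)$ across the height $t$, where $N=\frac12\int\rho^2d\gamma_t$. This costs a penalty of at least $\frac{\ell^4}{2\eps}\int(N')^2$. The transportation cost drops by at most $\ell\int\kappa\sqrt{2N}$, with equality when $\rho$ is a negative multiple of $r_t$. The two terms balance for $\ell=\eps^{1/3}$.

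\medskip

For $c=\frac12|x-y|^2$ and $d\ge2$, the limit is explicit. Here $\mu_t=\nu_t$ is one half of Lebesgue measure on $\{z_1=t/2\}$, and $r_t=-\sum_{i\ge2}(x_i-\frac12)(y_i-\frac12)$ holds $\gamma_t$-a.e. Hence $\kappa^2=(d-1)/288$. Put $U_0=(3\kappa^2)^{1/3}$, and let $U(t)\in[-U_0,U_0]$ solve $3U_0^2U-U^3=6\kappa^2(t-1)$. Then $M=(U_0^2-U^2)^2/(8\kappa^2)$ satisfies $M'=-U$ and \eqref{ode}, and it maximizes $\mathcal E$ by concavity. Theorem \ref{T1} yields
\[
\frac{E(\eps)}{\eps^{1/3}}\to\frac35\Big(\frac{d-1}{96}\Big)^{2/3},\qquad
\eps^{1/3}\ue\to2\Big(\frac{d-1}{96}\Big)^{1/3}\sin\frac{\arcsin(2x_1-1)}3 .
\]

\medskip

Now let $d=1$ and $c=-(x-y)^\alpha1_{\{x>y\}}$ with $-1<\alpha<1$. We claim that for small $\eps$,
\begin{equation}\label{family}
C^{-1}\eps^{\frac{1+\alpha}{3-\alpha}}\;\le\;E(\eps)\;\le\;C\eps^{\frac{1+\alpha}{3-\alpha}}.
\end{equation}
Set $\sigma=\eps^{1/(3-\alpha)}$. Splitting the integral at $x-y=\sigma$ and using \eqref{model}, we find $-\iint ck\le C\sigma^{1+\alpha}+\sigma^{\alpha-1}\|\dv k\|_2$. Thus $E(\eps)\le C\sigma^{1+\alpha}+\frac\eps2\sigma^{2\alpha-2}$, which is the upper bound. For the lower bound, fix a nonzero $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le2$, and insert
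\[
k=\phi\Big(\frac{x+y}2\Big)\sgn(x-y)\,1_{\{|x-y|<\tau\sigma\}}
\]
into \eqref{Eflow}. Since $|\dv k|\le C(\tau\sigma)^2$, we get $E(\eps)\ge(C^{-1}\tau^{1+\alpha}-C\tau^4)\sigma^{1+\alpha}$, and a small fixed $\tau$ proves \eqref{family}.

This cost is bounded for $\alpha=0$ and lies in $L^p$ for $\alpha>-1/p$. Hence \eqref{family} shows that the exponents in Theorem \ref{T2} are optimal. For $0<\alpha<1$ the cost is continuous, and the exponent in \eqref{family} ranges over $(1/3,1)$.

\section{Proof of the uniform rate}\label{S3}

In this section $\h$ is only bounded and nonnegative. Let $F=f$ on $X$ and $F=-g$ on $Y$, so that the marginal constraints read $\dv h=F$. For $0\le h\le\h$ and $S\subset Z$, put
\[
\slk_h(S):=\iint\Big[(\h-h)\,1_S(x)(1-1_S(y))+h\,(1-1_S(x))1_S(y)\Big].
\]
Since $\iint h\,D1_S=\int_S\dv h$, we have
\begin{equation}\label{slack}
\slk_h(S)=\slk(S)-\int_S(\dv h-F).
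\end{equation}
If $h\in\Gamma$, then $\slk_h(S_t)=0$ for $t\in K$. Applying this to a countable dense subset of $K$, we see that every $h\in\Gamma$ satisfies
\begin{equation}\label{frozen}
h(x,y)=\h(x,y)\,1_{\{D\theta<0\}}
\end{equation}
for a.e.\ pair such that a point of $K$ lies strictly between $\theta(x)$ and $\theta(y)$. All but countably many points of $K$ are limits of $K$ from both sides. Therefore \eqref{frozen} also holds for a.e.\ pair with $\theta(x)\in K$ or $\theta(y)\in K$.

A {\em block} is a set $G=S_b\setminus S_a$, where $(a,b)$ is a component of $[0,L]\setminus K$. We first record what the maximality of the chain says about blocks.

\begin{lemma}[Slack inside a block]\label{Lblock}
If $G=S_b\setminus S_a$ is a block and $0<\sigma<|G|/2$, then
\[
\omega:=\inf\{\slk(S):\ S_a\subset S\subset S_b,\ a+\sigma\le|S|\le b-\sigma\}>0.
\]
\end{lemma}

\begin{proof}
Suppose that $\omega=0$, and let $\phi$ be a weak-$\star$ limit of the indicators of a minimizing sequence. Tensor products of weak-$\star$ convergent sequences converge weakly-$\star$. Thus, for a fixed $h\in\Gamma$,
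\[
\iint\Big[(\h-h)\phi(x)(1-\phi(y))+h(1-\phi(x))\phi(y)\Big]=0.
\]
It follows that every $S$ with $\{\phi=1\}\subset S\subset\{\phi>0\}$ is tight. We may choose such an $S$ with $|S|=\int\phi\in(a,b)$. It lies strictly between $S_a$ and $S_b$, contrary to the maximality of the chain.
\end{proof}

The next lemma repairs the marginals of an arbitrary plan. Its first estimate is all that Theorem \ref{T2} requires. The second will show that blocks contribute nothing to $\Lambda$.

\begin{lemma}[Restoring the marginals]\label{Lrep}
Let $0\le h\le\h$ and $\delta=\|\dv h-F\|_1$. There is $h'\in\Gamma$ such that $k=h-h'$ satisfies
\begin{equation}\label{rep1}
\|\deg k\|_2^2\le4HL\delta,\qquad\mbox{and hence}\quad\|k\|_1\le L\sqrt{H\delta}.
\end{equation}
Moreover, for every block $G$ and $0<\sigma<|G|/2$,
\begin{equation}\label{rep2}
\int_G\deg k\;\le\;\sqrt{8\sigma HL\delta}+C_{G,\sigma}\,\delta,
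\end{equation}
where $C_{G,\sigma}$ does not depend on $h$.
\end{lemma}

\begin{proof}
We apply the penalization of \cite{KMS} to the problem of projecting $h$ onto $\Gamma$ in $L^1$. For $\eta>0$, let $h^\eta$ minimize
\[
\|h-\tilde h\|_1+\frac1{2\eta}\|\dv\tilde h-F\|_2^2
\]
over $0\le\tilde h\le\h$, and put $k^\eta=h-h^\eta$ and $P=(\dv h^\eta-F)/\eta$. Comparison with an element of $\Gamma$ shows that $e_\eta:=\|\dv h^\eta-F\|_1\to0$ as $\eta\downarrow0$. Hence $\delta_\eta:=\|\dv k^\eta\|_1\to\delta$, and any weak-$\star$ limit point $h'$ of $h^\eta$ belongs to $\Gamma$. The left sides of \eqref{rep1} and \eqref{rep2} are weakly lower semicontinuous. It is therefore enough to prove these bounds for $k^\eta$ and $\delta_\eta$, where $\eta$ may be taken small depending on $G$ and $\sigma$.

By the first-order condition, $h^\eta(x,y)$ minimizes $q\mapsto|h-q|+q\,DP$ on $[0,\h]$ for a.e.\ $(x,y)$. Consequently,
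\begin{equation}\label{EL}
h^\eta=0\ \mbox{ if }DP>1,\qquad h^\eta=\h\ \mbox{ if }DP<-1,\qquad|k^\eta|\le k^\eta DP.
\end{equation}
By Ryff's theorem \cite{Ryff}, there is a measure preserving $\vartheta:Z\to[0,L]$ such that $P$ is a nondecreasing function of $\vartheta$. Then $k^\eta D\vartheta\ge0$. For fixed $x$, the set $\{y:|D\vartheta|\le\tau\}$ has measure at most $2\tau$, and so
\[
\int k^\eta D\vartheta\,dy\;\ge\;\int_0^\infty\big(\deg k^\eta(x)-2H\tau\big)_+d\tau=\frac{(\deg k^\eta(x))^2}{4H}.
\]
The same holds for fixed $y$. Thus
\[
\|\deg k^\eta\|_2^2\le8H\iint k^\eta D\vartheta=8H\int_Z\Big(\vartheta-\frac L2\Big)\dv k^\eta\le4HL\delta_\eta.
\]
As $\|k\|_1=\frac12\int_Z\deg k$, this proves \eqref{rep1}.

\medskip

Now fix $G=S_b\setminus S_a$ and $\sigma$, and let $T_\tau=G\cap\{P<\tau\}$. A pair which is separated by $S_a\cup T_\tau$ is separated in the same direction by $S_a$, by $S_b$, or by $\{P<\tau\}$. Using \eqref{slack} three times, we obtain
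\[
\slk(S_a\cup T_\tau)\le\slk_{h^\eta}(\{P<\tau\})+3e_\eta.
\]
On the other hand, \eqref{EL} gives
\[
\int_\R\slk_{h^\eta}(\{P<\tau\})\,d\tau=\iint\Big[(\h-h^\eta)(DP)_-+h^\eta(DP)_+\Big]\le\|\h\|_1.
\]
Let $\tau_-=\inf\{\tau:|T_\tau|\ge\sigma\}$ and $\tau_+=\sup\{\tau:|T_\tau|\le|G|-\sigma\}$. Once $3e_\eta\le\omega/2$, Lemma \ref{Lblock} and the last two displays imply $0\le\tau_+-\tau_-\le2\|\h\|_1/\omega$.

Put $G'=G\cap\{\tau_-\le P\le\tau_+\}$, and let $\tilde P$ be the truncation of $P$ to $[\tau_--1,\tau_++1]$. By \eqref{EL}, we have $k^\eta D\tilde P\ge0$ everywhere, and $k^\eta D\tilde P\ge|k^\eta|$ if $x$ or $y$ lies in $G'$. Hence
\[
\int_{G'}\deg k^\eta\le2\int_Z\tilde P\dv k^\eta\le(\tau_+-\tau_-+2)\,\delta_\eta.
\]
Since $|G\setminus G'|\le2\sigma$, the integral over $G\setminus G'$ is at most $\sqrt{2\sigma}\,\|\deg k^\eta\|_2$. This proves \eqref{rep2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
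Let $\ke=\he-\he'$ be given by Lemma \ref{Lrep}, and put $d_\eps=\|\dv\ke\|_2$ and $\beta=\frac12(1-\frac1p)$. Since $I_c(h_0)\le I_c(\he')$,
\[
E(\eps)+\frac{d_\eps^2}{2\eps}=I_c(h_0)-I_c(\he)\le-\iint c\ke\le\|c\|_pH^{1/p}\|\ke\|_1^{1-1/p}\le Cd_\eps^\beta.
\]
As $E(\eps)\ge0$, we infer that $d_\eps\le C\eps^{1/(2-\beta)}$. The estimate follows, because $d_\eps^2=\eps^2(\|\ue\|_2^2+\|\ve\|_2^2)$ and $\beta/(2-\beta)=(p-1)/(3p+1)$. Optimality was shown in Section \ref{S2}.
\end{proof}

\section{Proof of the cube-root law}\label{S4}

From here on, $c$ and $\h>0$ are continuous. We write
\[
\ell=\eps^{1/3},\qquad\Phi_\eps=\ell^{-2}(\dv\he-F).
\]
Thus $\Phi_\eps=\ell\ue$ on $X$ and $\Phi_\eps=-\ell\ve$ on $Y$, and $\Phi_\eps$ is bounded in $L^2(Z)$ by Theorem \ref{T2}. The proof of Theorem \ref{T1} is based on two matching bounds.

\begin{prop}\label{P1}
Suppose that $\Phi_\eps\rightharpoonup\Phi$ in $L^2(Z)$ along a sequence $\eps\downarrow0$, and let $N(t)=-\int_{S_t}\Phi$. Then, along this sequence,
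\[
\limsup\frac{I_c(h_0)-I_c(\he)}\ell\;\le\;\int_0^L\kappa\sqrt{2N_+}\,dt.
\]
\end{prop}

\begin{prop}\label{P2}
We have $\liminf_{\eps\downarrow0}E(\eps)/\ell\ge\Lambda$.
\end{prop}

We begin with the properties of $r_t$ and $M$ announced in the introduction.

\begin{lemma}[Least squares on a level]\label{Lls}
The functions $\varphi_t\in C(X)$ and $\psi_t\in C(Y)$ can be chosen uniformly bounded and measurable in $t$, in such a way that whenever $\gamma_t\ne0$,
\begin{equation}\label{normal}
\int r_t\h\,d\nu_t(y)=0\ \mbox{ for all }x\in X,\qquad\int r_t\h\,d\mu_t(x)=0\ \mbox{ for all }y\in Y.
\end{equation}
\end{lemma}

\begin{proof}
If $\gamma_t=0$, take $\varphi_t=\psi_t=0$. Otherwise, normalize $\mu_t,\nu_t$ to probability measures $\mu,\nu$, and impose $\int\varphi\,d\mu=0$. Then $\|\varphi+\psi\|^2_{L^2(\mu\otimes\nu)}=\|\varphi\|^2_{L^2(\mu)}+\|\psi\|^2_{L^2(\nu)}$. As $\min\h>0$, the least squares problem has a unique solution, and its $L^2$ norm is bounded independently of $\mu$ and $\nu$. It is characterized by the validity of \eqref{normal} for $\mu$-a.e.\ $x$ and $\nu$-a.e.\ $y$. The first of these equations reads
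\[
\varphi(x)=-\frac{\int(c(x,y)+\psi(y))\h(x,y)\,d\nu(y)}{\int\h(x,y)\,d\nu(y)}.
\]
We use it to define $\varphi$ on all of $X$, and treat $\psi$ in the same way. The resulting functions have a bound and a modulus of continuity independent of $\mu$ and $\nu$. By the Arzel\`a--Ascoli theorem and uniqueness, they depend continuously on $(\mu,\nu)$ in the weak topology, and hence measurably on $t$.
\end{proof}

\begin{lemma}[The limit problem]\label{Llim}
The functional $\mathcal E$ has a unique maximizer $M$ in $H^1_0(0,L)$. It is nonnegative, concave and of class $C^1[0,L]$, and $\Lambda=\frac32\int(M')^2$. Unless $\kappa=0$ a.e., we have $\Lambda>0$, $M>0$ in $(0,L)$, and \eqref{ode} holds.
\end{lemma}

\begin{proof}
Since $\kappa$ is bounded, the direct method provides a maximizer. Any maximizer is nonnegative, for otherwise its positive part does better, and $\mathcal E$ is strictly concave on nonnegative functions. This gives uniqueness. Perturbing $M$ by nonnegative test functions shows that $M''\le0$. Differentiating $\mathcal E(\tau M)$ at $\tau=1$ yields $\int\kappa\sqrt{2M}=2\int(M')^2$, and thus the formula for $\Lambda$. If $\kappa$ does not vanish a.e., then $\mathcal E(\tau t(L-t))>0$ for small $\tau>0$. In this case $M\ne0$, so by concavity $M$ exceeds a positive multiple of $t(L-t)$. We obtain \eqref{ode} as the Euler--Lagrange equation, and its right side is integrable.
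\end{proof}

Call $t\in K\cap(0,L)$ {\em regular} if it is a Lebesgue point of $1_K$, of $\kappa$, and of the functions $t\mapsto\int\phi\,d\mu_t$ and $t\mapsto\int\phi\,d\nu_t$ for all continuous $\phi$. By separability, a.e.\ $t\in K$ is regular. At a regular $t$ we magnify the height by setting $s(z)=(\theta(z)-t)/\ell$. Then
\begin{equation}\label{blow}
\frac1\ell\int_X\phi(x,s(x))\,dx\;\to\;\iint\phi(x,s)\,d\mu_t(x)ds\qquad\mbox{as }\ell\downarrow0
\end{equation}
for $\phi\in C_c(X\times\R)$, as one checks first for products. This extends to bounded, compactly supported Borel functions $\phi$ that are continuous $\mu_t\otimes ds$-a.e. The same is true on $Y$, and the limits do not change if we integrate over $\{\theta\in K\}$ only.

\medskip

Let $B=1+\|c\|_\infty+\sup_t\|\varphi_t\|_\infty+\sup_t\|\psi_t\|_\infty$, and let $T$ denote truncation to $[-B,B]$. We prove Proposition \ref{P1} with a remainder term, which will later locate the set $W_\eps$.

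\begin{lemma}[Upper bound with remainder]\label{Lup}
Let $\zeta>0$ be measurable on $[0,L]$, with $\zeta$ and $1/\zeta$ bounded, and put
\[
\xi(x,y)=r_{\theta(y)}(x,y)+\zeta(\theta(y))\,D\theta(x,y)/\ell.
\]
In the situation of Proposition \ref{P1},
\begin{multline*}
\limsup\frac1\ell\Big(I_c(h_0)-I_c(\he)+\iint_{\{\theta(y)\in K\}}|T\xi|\,\big|\he-\h1_{\{\xi<0\}}\big|\Big)\\
\le\int_K\Big(\zeta N+\frac{\kappa^2}{2\zeta}\Big)dt.
\end{multline*}
\end{lemma}

\begin{proof}
Take $\ke=\he-\he'$ from Lemma \ref{Lrep}, so that $\dv\ke=\ell^2\Phi_\eps$ and $\delta=O(\ell^2)$. By \eqref{rep1}, the functions $\ell^{-1}\deg\ke$ are bounded in $L^2(Z)$. By \eqref{rep2}, in which $\sigma$ is arbitrarily small, their integrals over each block tend to zero. Finitely many blocks exhaust $\{\theta\notin K\}$ up to a set of arbitrarily small measure, and therefore
\begin{equation}\label{noblocks}
\int_{\{\theta\notin K\}}\deg\ke=o(\ell).
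\end{equation}

Define $\Psi(z)=\int_0^{\theta(z)}\zeta1_K\,dt$ and
\[
\tilde\xi(x,y)=c(x,y)+\varphi_{\theta(x)}(x)+\psi_{\theta(y)}(y)+D\Psi(x,y)/\ell.
\]
The two middle terms contribute $O(\ell^2)$ to $\iint\ke\tilde\xi$. Moreover, since $\int_Z\Phi=0$,
\[
\frac1{\ell^2}\iint\ke D\Psi=\int_Z\Phi_\eps\Psi\;\to\;\int_Z\Phi\Psi=\int_K\zeta N\,dt.
\]
Where $D\Psi\ne0$, a point of $K$ separates the two heights, so \eqref{frozen} gives $\ke D\Psi\ge0$. Where $|\tilde\xi|>B$, the function $\tilde\xi$ has the sign of $D\Psi$. Hence $\ke\tilde\xi\ge\ke T\tilde\xi$, and
\begin{equation}\label{up1}
\frac{I_c(h_0)-I_c(\he)}\ell\le-\frac1\ell\iint c\ke\le\int_K\zeta N\,dt-\frac1\ell\iint\ke T\tilde\xi+o(1).
\end{equation}

We claim that $T\tilde\xi$ may be replaced by $1_K(\theta(y))\,T\xi$ in \eqref{up1}. By \eqref{noblocks}, it suffices to consider pairs for which $t=\theta(y)$ and $t'=\theta(x)$ both lie in $K$. Let $R_0=2B/\inf\zeta$. If the part of $K$ between $t$ and $t'$ has measure at least $R_0\ell$, then $T\tilde\xi=T\xi=B\sgn(t'-t)$. For fixed $t$, the remaining $t'\in K$ form a set $K_{t,\ell}$ of measure at most $2R_0\ell$. If $t$ is a density point of $K$ and $\ell$ is small, this set lies within distance $2R_0\ell$ of $t$. The error caused by these pairs is at most
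\[
H\int_K\frac1\ell\int_{K_{t,\ell}}\min\Big\{2B,\ \|\varphi_{t'}-\varphi_t\|_\infty+\frac1\ell\Big|\int_t^{t'}\big(\zeta1_K-\zeta(t)\big)\Big|\Big\}\,dt'\,dt.
\]
The integrand of the outer integral is bounded by $4BR_0$. It tends to zero at common Lebesgue points of $1_K$, of $\zeta1_K$ and of the $C(X)$-valued map $t\mapsto\varphi_t$. The claim follows by dominated convergence.

For $\theta(y)\in K$ we have $\he'=\h1_{\{D\theta<0\}}$ by \eqref{frozen}, and thus
\[
\ke T\xi=|T\xi|\,\big|\he-\h1_{\{\xi<0\}}\big|-\h\,(-\xi\sgn D\theta)_+.
\]
The last term is bounded by $HB$ and vanishes unless $|D\theta|\le R_0\ell$. By \eqref{blow} and dominated convergence, $\ell^{-1}$ times its integral over $\{\theta(y)\in K\}$ tends to
\[
\int_K\iint\big(-r_t\sgn s-\zeta(t)|s|\big)_+\,ds\,d\gamma_t\,dt=\int_K\frac{\kappa^2}{2\zeta}\,dt.
\]
Inserting this into \eqref{up1} proves the lemma.
\end{proof}

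\begin{proof}[Proof of Proposition \ref{P1}]
For $\eta>0$, choose
\begin{equation}\label{zeta}
\zeta=\frac{\kappa+\eta}{\sqrt{2N_++\eta}},\qquad\mbox{so that}\quad\zeta N+\frac{\kappa^2}{2\zeta}\le(\kappa+\eta)\sqrt{2N_++\eta}.
\end{equation}
Apply Lemma \ref{Lup}, drop the remainder, and let $\eta\downarrow0$.
\end{proof}

We turn to the lower bound. A flow $k$ is {\em descending} if $kD\theta\ge0$ and if $k$ vanishes unless $\theta(x)\in K$ or $\theta(y)\in K$. By \eqref{frozen}, every descending flow with $|k|\le\h$ is admissible in \eqref{Eflow}. We need such a flow with degree of order $\ell$ and divergence of order $\ell^2$. The shifted interface of Section \ref{S2} does not provide this cancellation when $\mu_t$ and $\nu_t$ are only measurable in $t$. We therefore use it on thin slices only, and join the slices by flows of small total mass.

\begin{lemma}[The flow in a slice]\label{Lslice}
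Let $t$ be regular with $\kappa(t)>0$, let $0<\lambda<1$ and $R\ge\|\rho_t\|_\infty$, and put $V=\{0<s<R\}\subset Z$. For each $\ell$ there is a descending flow $k$ with $|k|\le\h$, vanishing unless $x,y\in V$, such that $|\dv k|\le2H\|\rho_t\|_\infty\ell$ and
\begin{align}
\limsup_{\ell\downarrow0}\ \ell^{-2}\|\dv k\|_1&\le2\lambda^2M(t),\label{sl1}\\
\liminf_{\ell\downarrow0}\Big(-\ell^{-2}\iint ck\Big)&\ge\lambda R\,\kappa(t)\sqrt{2M(t)}-\|c\|_\infty M(t).\label{sl2}
\end{align}
\end{lemma}

\begin{proof}
Let $\rho=\lambda\rho_t$. By \eqref{normal} we have $\int cr_t\,d\gamma_t=\kappa(t)^2$, and so
\[
\frac12\int\rho^2d\gamma_t=\lambda^2M(t),\qquad-\int c\rho\,d\gamma_t=\lambda\kappa(t)\sqrt{2M(t)}.
\]
Put $\chi(\sigma,\rho)=1_{\{0<\sigma<\rho\}}-1_{\{\rho<\sigma<0\}}$ and $V'=V\cap\{\theta\in K\}$, and define
\[
k(x,y)=\h(x,y)\,\chi\big(s(x)-s(y),\rho(x,y)\big)\,1_{V'}(x)1_{V'}(y).
\]
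Only \eqref{sl1} and \eqref{sl2} require proof. The function $\chi(s-s',\rho(x,y))$ is continuous except where $s-s'\in\{0,\rho(x,y)\}$. Hence \eqref{blow} gives
\[
\frac1{\ell^2}\iint ck\to\int c\int_0^R\!\!\int_0^R\chi(s-s',\rho)\,ds\,ds'\,d\gamma_t=\int c\Big(R\rho-\frac12\rho|\rho|\Big)d\gamma_t,
\]
which implies \eqref{sl2}.

For $x\in X\cap V'$ we have $\dv k(x)=\ell\,d_\ell(x,s(x))$, where
\[
d_\ell(x,\sigma)=\frac1\ell\int_{Y\cap V'}\h(x,y)\,\chi\big(\sigma-s(y),\rho(x,y)\big)\,dy.
\]
Let $(x_\ell,\sigma_\ell)\to(x,\sigma)$ in $X\times[0,R]$. The corresponding integrands, as functions of $(y,s)$, converge locally uniformly away from two graphs over $Y$, and these graphs are null for $\nu_t\otimes ds$. Thus $d_\ell(x_\ell,\sigma_\ell)$ converges to
\[
d(x,\sigma)=\int\h\,\big[\rho-(\rho-\sigma)_++(\sigma-R-\rho)_+\big]\,d\nu_t(y).
\]
This means that $d_\ell\to d$ uniformly on $X\times[0,R]$. The first term in the bracket integrates to zero by \eqref{normal}. Therefore
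\[
\frac1{\ell^2}\int_X|\dv k|\to\int\!\!\int_0^R|d(x,\sigma)|\,d\sigma\,d\mu_t(x)\le\frac12\int\rho^2d\gamma_t=\lambda^2M(t).
\]
The same argument applies on $Y$, and \eqref{sl1} follows.
\end{proof}

In what follows, ``above'' and ``below'' refer to the height $\theta$.

\begin{lemma}[Routing through a hub]\label{Lhub}
Let $O_1\subset Y$, $O_2\subset X$ and $O_3\subset Y$ be subsets of $\{\theta\in K\}$, each of measure at least $\tau>0$, with $O_1$ below $O_2$ and $O_2$ below $O_3$. Let $\alpha,\beta\ge0$ be bounded functions on $Z$ with the same integral $q$, where $\alpha$ is carried by points above $O_3$ and $\beta$ by points below $O_1$. Then there is a descending flow $\tilde k$, vanishing unless $x$ or $y$ lies in $O_1\cup O_2\cup O_3$, such that
\[
\dv\tilde k=\alpha-\beta,\qquad\|\tilde k\|_1\le4q,\qquad|\tilde k|\le\max\Big\{\frac{\|\alpha\|_\infty}\tau,\frac{\|\beta\|_\infty}\tau,\frac q{\tau^2}\Big\}.
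\]
\end{lemma}

\begin{proof}
A density on one of the spaces $X,Y$ can be sent to a density of equal mass on the other by their normalized tensor product, with a minus sign if the source lies in $Y$. Using uniform densities on the sets $O_i$, we send $\alpha1_X$ to $O_3$ and from there to $O_2$, and we send $\alpha1_Y$ directly to $O_2$. From $O_2$ we supply $\beta1_Y$ directly, and $\beta1_X$ by way of $O_1$. These six flows are descending and are carried by disjoint sets. Their sum has the stated properties.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
We may assume that $\Lambda>0$. Below, $C$ denotes constants that depend only on the data. Fix $a>0$ and $0<\lambda<1$, and let $A$ be the set of regular $t$ with $\kappa(t)\ge a$. Since $\kappa(t)^2\le HB^2\mu_t(X)\nu_t(Y)$, there is $C_a\ge1$ such that
\[
\|\rho_t\|_\infty\le C_a,\qquad\mu_t(X)\ge2/C_a,\qquad\nu_t(Y)\ge2/C_a\qquad\mbox{for }t\in A.
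\]
Let $b\ge1$ be a constant, to be chosen below in terms of $a$ and the data only, and let $R\ge C_a$.

\medskip

{\em Step 1: Choice of the slices.} To $t\in A$ we attach the interval $Q=[t-3b\ell,\,t+(R+3b)\ell]$, the slice $V$ and the flow $k$ of Lemma \ref{Lslice}, and two hubs. The lower hub consists of the parts of $\{\theta\in K\}$ lying in
\[
Y\cap\{-3b<s<-2b\},\quad X\cap\{-2b<s<-b\},\quad Y\cap\{-b<s<0\}.
\]
The upper hub is formed in the same way within $\{R<s<R+3b\}$. Let $\pi$ be the measure $\kappa\sqrt{2M}\,dt$. By Lemma \ref{Lslice}, the regularity of $t$ and the continuity of $M$, the following statements hold for all sufficiently small $\ell$. The interval $Q$ lies in $(0,L)$, each of the six hub sets has measure at least $b\ell/C_a$, and
\begin{align}
\|\dv k\|_1&\le2\ell^2\min_QM,\label{good1}\\
-\frac1\ell\iint ck&\ge\lambda\,\pi\big([t-\ell,\,t+(R+6b)\ell]\big)-Cb\ell.\label{good2}
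\end{align}
Let $A_j$ be the set of $t\in A$ for which they hold whenever $\ell<1/j$. These sets increase to $A$, so their outer measures $\pi^*(A_j)$ increase to $\pi(A)$.

Fix $j$ with $A_j\ne\emptyset$, and let $\ell<1/j$. Choose $t_1\in A_j$ within $\ell$ of $\inf A_j$. Given $t_i$, choose $t_{i+1}$ in $A_j\cap(t_i+(R+6b)\ell,L)$ within $\ell$ of the infimum of this set, and stop when the set is empty. We obtain points $t_1<\dots<t_{i_*}$ with disjoint intervals $Q_i$, so that $i_*\le L/(R\ell)$. The intervals appearing in \eqref{good2} cover $A_j$. The corresponding flows $k_i$ therefore satisfy
\begin{equation}\label{gain}
-\frac1\ell\sum_i\iint ck_i\;\ge\;\lambda\pi^*(A_j)-\frac{Cb}R.
\end{equation}

\medskip

{\em Step 2: Joining the slices.} Put $M_i=\min_{Q_i}M>0$ and $M_0=M_{i_*+1}=0$. The positive and negative parts of $\dv k_i$ have equal mass, which is at most $\ell^2M_i$ by \eqref{good1}. Adding to both the same nonnegative constant on the slice $V_i$, we can write
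\[
\dv k_i=\alpha_i-\beta_i,\qquad\int\alpha_i=\int\beta_i=\ell^2M_i,\qquad0\le\alpha_i,\beta_i\le CC_a\ell\,1_{V_i}.
\]
Set $\alpha_0=\beta_{i_*+1}=0$, and let $t_*$ be a maximum point of $M$. For $0\le i\le i_*$, define a function on $Z$ by
\[
e_i=-\ell^2M'(\theta)\cdot\begin{cases}1_{\{\theta>t_*,\ M_{i+1}<M(\theta)<M_i\}}&\mbox{if }M_i\ge M_{i+1},\\[1mm] 1_{\{\theta<t_*,\ M_i<M(\theta)<M_{i+1}\}}&\mbox{if }M_i<M_{i+1}.\end{cases}
\]
Since $M$ is monotone on either side of $t_*$, we have $\int e_i=\ell^2(M_i-M_{i+1})$.

In the first case, $e_i\ge0$ is carried by heights above $Q_i$, because $M\ge M_i$ at all $t$ with $t_*\le t\le\max Q_i$. We apply Lemma \ref{Lhub} to the upper hub of $Q_i$, with source $\beta_{i+1}+e_i$ and sink $\alpha_i$. In the second case, $e_i\le0$ is likewise carried by heights below $Q_{i+1}$. We then use the lower hub of $Q_{i+1}$, with source $\beta_{i+1}$ and sink $\alpha_i-e_i$. Either way, we obtain a descending flow $\tilde k_i$ with
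\[
\dv\tilde k_i=\beta_{i+1}-\alpha_i+e_i,\qquad\|\tilde k_i\|_1\le C\ell^2,\qquad|\tilde k_i|\le CC_a^2/b.
\]
The constant $b$ is chosen so that the last bound is at most $\frac12\min\h$.

\medskip

{\em Step 3: Conclusion.} Let $k=\sum k_i+\sum\tilde k_i$. The hubs are disjoint from each other and from the slices, and no hub is used twice. Hence a pair $(x,y)$ is used either by a single $k_i$, or by at most two of the $\tilde k_i$. It follows that $|k|\le\h$, and $k$ is admissible in \eqref{Eflow}.

The divergences telescope to $\dv k=\sum e_i$. As $M$ is concave, the indices $i$ for which $M_i$ exceeds a given number are consecutive. The $e_i$ are therefore carried by disjoint sets, and
\[
|\dv k|\le\ell^2|M'(\theta)|.
\]
The flows $\tilde k_i$ cost at most $C\ell^2(i_*+1)\le C\ell/R$ in total. Together with \eqref{gain}, this gives
\[
\liminf_{\eps\downarrow0}\frac{E(\eps)}\ell\;\ge\;\lambda\pi^*(A_j)-\frac{Cb}R-\frac12\int_0^L(M')^2dt.
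\]
We let $j\to\infty$, then $R\to\infty$, and finally $\lambda\uparrow1$ and $a\downarrow0$. The right side tends to $\mathcal E(M)=\Lambda$.
\end{proof}

It remains to examine the case of equality in the two bounds.

\begin{proof}[Proof of Theorem \ref{T1}]
Take any sequence $\eps\downarrow0$ along which $\Phi_\eps\rightharpoonup\Phi$, and let $N$ be as in Proposition \ref{P1}. Then $N\in H^1_0(0,L)$, and $-N'\circ\theta$ is the orthogonal projection of $\Phi$ onto the functions of $\theta$. By Proposition \ref{P1},
\[
\limsup\Big(\frac{E(\eps)}\ell+\frac12\|\Phi_\eps\|_2^2\Big)\le\mathcal E(N)+\frac12\|N'\|_2^2\le\Lambda+\frac12\|\Phi\|_2^2.
\]
On the other hand, $\liminf E(\eps)/\ell\ge\Lambda$ by Proposition \ref{P2}, and $\liminf\|\Phi_\eps\|_2\ge\|\Phi\|_2$. Hence equality holds throughout. We conclude that $E(\eps)/\ell\to\Lambda$, $N=M$, $\Phi=-M'\circ\theta$ and $\|\Phi_\eps\|_2\to\|\Phi\|_2$. Since these limits do not depend on the sequence, (i) and (ii) follow.

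\medskip

In particular, $(I_c(h_0)-I_c(\he))/\ell\to\int\kappa\sqrt{2M}$. We now apply Lemma \ref{Lup} with $N=M$ and the function $\zeta$ from \eqref{zeta}, and find that
\begin{equation}\label{rem}
\lim_{\eta\downarrow0}\ \limsup_{\eps\downarrow0}\ \frac1\ell\iint_{\{\theta(y)\in K\}}|T\xi|\,\big|\he-\h1_{\{\xi<0\}}\big|=0.
\end{equation}
Fix $a,\sigma>0$, and consider only pairs for which $t=\theta(y)$ satisfies $\kappa(t)\ge a$. For these, $\rho_t$ is uniformly bounded, $-r_t/\zeta(t)\to\rho_t$ uniformly as $\eta\downarrow0$, and $\zeta(t)\ge\zeta_0>0$ with $\zeta_0$ independent of $\eta\le1$. By \eqref{blow} and dominated convergence, the band $\{|D\theta/\ell-\rho_t|\le\sigma\}$ has measure at most $(2\sigma L+o(1))\ell$. If $\eta$ is small, then outside this band $\xi$ has the sign of $D\theta-\ell\rho_t$, and $|T\xi|\ge\min\{1,\zeta_0\sigma/2\}$. Thus \eqref{rem} implies
\[
\limsup_{\eps\downarrow0}\frac1\ell\iint_{\{\kappa(\theta(y))\ge a\}}\big|\he-\h1_{\{D\theta<\ell\rho_{\theta(y)}\}}\big|\;\le\;2HL\sigma.
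\]
Letting $\sigma\downarrow0$ proves (iii).
\end{proof}

\end{document}
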